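\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\Box$\endtrivlist}

\newcommand{\bo}{{\circ}}
\newcommand{\conj}{\mathbin{\&}}
\newcommand{\MTL}{\ensuremath{\mathrm{MTL}}}
\newcommand{\Lw}{\ensuremath{\mathrm{MTL}_{\circ}^{\omega}}}
\newcommand{\tge}{\trianglerighteq}
\newcommand{\tg}{\vartriangleright}

\begin{document}

\title{The greatest consistency operator that recovers classical logic over left-continuous t-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
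\maketitle

\begin{abstract}
Coniglio, Esteva and Godo expanded the fuzzy logic MTL with consistency operators. Under their least operator, assuming that the variables are consistent restores classical reasoning; under their greatest one it need not. This paper asks for the greatest operator that does restore it, for formulas that may contain both conjunctions. On a left-continuous t-norm this operator sends each nonzero, non-contradictory value to the infimum of its powers. Although the definition is infinitary, we prove that one fixed-point axiom and one induction rule, added to their logic $\MTL_\bo^{dat}$, axiomatize its consequences from finite sets of premises over the class of all left-continuous t-norms. The logic is decidable and lacks the finite model property. The proof also shows that the variety defined by the quasi-identity of Hor\v{c}\'{\i}k and Montagna is generated by its finite Archimedean chains.
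\end{abstract}

\section{Introduction}

A reasoner who tolerates contradictions does not wish to lose classical logic where no contradiction threatens. Since da Costa's C-systems \cite{dC}, one way to meet this wish has been a connective $\bo$, with $\bo\varphi$ read as `$\varphi$ is consistent'. In the {\em Logics of Formal Inconsistency} (LFIs), a {\em derivability adjustment theorem} says that a classical inference becomes valid again when suitable consistency assumptions are added to its premises \cite{CCM}.

If the contradictions come from vagueness, consistency may itself be a matter of degree. Coniglio, Esteva and Godo \cite{CEG} developed this idea over \MTL, the logic of left-continuous t-norms \cite{EG,JM}. Their postulates generally allow many consistency operators on the same chain, and they axiomatize the two extreme ones. The least operator recovers classical logic, but it regards every intermediate value as totally inconsistent. The greatest operator regards every non-contradictory value as totally consistent, but it does not in general recover classical logic. They also study an intermediate logic $\MTL_\bo^{dat}$, where recovery holds if the consistency assumptions may be used $k$ times, with $k$ depending on the formula. Extreme operators have since been studied over involutive residuated lattices \cite{EFFG} and prelinear quasi-Nelson algebras \cite{FGR}.

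We ask how much consistency can be granted without losing classical logic: {\em which is the greatest consistency operator that recovers it, and what is the logic of that operator?}

The first half is easy. On a nonzero value $x$ with $x\wedge\neg x=0$, the operator must be
$$x^\omega=\inf_n x^n .$$
The second half is the subject of the paper. For a continuous t-norm, $x^\omega$ is the greatest idempotent below $x$. This is Montagna's {\em storage} operator \cite{Mon}, which has a first-order definition and has also been studied over \MTL\ (see \cite{Mon,CMM}). For a left-continuous t-norm, however, $x^\omega$ need not be idempotent. Moreover, the inequality $x^\omega<y$ says that {\em some finite} power of $x$ lies below $y$, and such statements are lost in ultraproducts. One can try to replace the infimum by an induction principle, as Pratt did for the Kleene star \cite{Pra}. But in commutative action lattices this replacement is incomplete: the inductive equational theory is $\Sigma^0_1$-complete and the infinitary one is $\Pi^0_1$-complete \cite{Kuz}.

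Our main result is that over MTL-chains induction is complete. Call $r<1$ a {\em barrier} of $x$ if $x\conj r=r$ or $x\to r=r$. We show that any finite part of any MTL-chain can be copied into a left-continuous t-norm so that greatest barriers become infima of powers (Theorem~\ref{main}). This gives a finite axiomatization of the logic of the operator, complete for finite sets of premises, and a decision procedure (Theorems~\ref{compl} and~\ref{decid}).

The closest earlier work on the algebraic side is by Hor\v{c}\'{\i}k and Montagna \cite{HM}. They study a quasi-identity that holds in all Archimedean integral commutative residuated chains, and prove that it defines a variety. The case of our theorem with a single Archimedean class shows that their quasi-identity captures the whole universal theory of these chains (Corollary~\ref{arch}). To our knowledge this case is also new. The main tool is a {\em splicing} construction, which merges Archimedean classes while keeping a total order and a prescribed finite set of products and residua.

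Sections~\ref{pre1} and~\ref{pre2} collect background. Section~\ref{ax} identifies the operator and introduces its logic. Section~\ref{emb} proves the embedding theorem, which is applied to the logic in Section~\ref{cd} and to Archimedean chains in Section~\ref{ar}. Section~\ref{end} contains final remarks.

\section{Preliminaries I: MTL-chains and ordered groups}\label{pre1}

An {\em MTL-chain} is a totally ordered commutative monoid $A$ whose unit $1$ is the greatest element, which has a least element $0\neq1$, and which has a residuum: $xy\le z$ iff $y\le x\to z$. The product interprets $\conj$, and $\neg x=x\to0$. A chain is {\em real} if its ordered set is $[0,1]$, that is, if its product is a left-continuous t-norm. We write $x^\omega=\inf_n x^n$ when this infimum exists. An element $x$ is {\em periodic} if $x^n=x^{n+1}$ for some $n$.

A {\em filter} is an upward closed submonoid, and $F(x)=\{y: y\ge x^n\mbox{ for some }n\}$ is the filter generated by $x$. Each filter $G$ gives a congruence: $y\equiv_G z$ iff $y\to z$ and $z\to y$ belong to $G$. Its classes, the {\em $G$-classes}, are intervals. We call $z$ {\em $G$-fixed} if $gz=z$ for all $g\in G$. This holds iff $z$ is the least element of its $G$-class.

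Let $B\subseteq A$ be finite, with $0,1\in B$. A {\em partial embedding} of $B$ into an MTL-chain is a strictly increasing map that preserves $0$, $1$, and all products and residua of elements of $B$ whose result is in $B$.

We use the following known facts.

\begin{description}
\item[(F1)] By Dickson's lemma, every nonempty subset of a finitely generated submonoid of an MTL-chain has a greatest element. A bounded integral commutative totally ordered monoid with this property is residuated, and hence is an MTL-chain.

\item[(F2)] Let $D$ be a subset of an MTL-chain $M$, with $0\in D$. Suppose that $y\to z\in D$ for all $y\in M$ and $z\in D$, and that for each $y\in M$ there is a least element $\rho(y)\ge y$ of $D$. Then $D$ is an MTL-chain with product $\rho(yz)$ and the residuum of $M$, and $\rho$ is a monoid homomorphism. This is the construction of nuclear images \cite{GJKO}.

\item[(F3)] For every MV-chain there are a totally ordered abelian group $H$ and an order-reversing bijection $\ell$ from the chain onto an interval $[0,\lambda]$ of $H$ such that $\ell(ab)=\min(\ell a+\ell b,\lambda)$ and $\ell(a\to b)=\max(\ell b-\ell a,0)$ \cite{Cha}.

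\item[(F4)] Any finitely many nonnegative elements of a totally ordered abelian group are nonnegative integer combinations of some $\mathbb Z$-linearly independent positive elements $s_1,\dots,s_m$ \cite{Ell}.

\item[(F5)] Every countable MTL-chain embeds into a real one by an embedding that preserves all existing infima \cite{JM,MO}.
\end{description}

\section{Preliminaries II: consistency operators}\label{pre2}

The notions in this section come from \cite{CEG}. A {\em consistency operator} on an MTL-chain is a unary operation $\bo$ such that:
\begin{itemize}
\item[(c1)] $\bo x=0$ whenever $x\wedge\neg x\ne0$;
\item[(c2)] $\bo0=\bo1=1$;
\item[(c3)] $\bo x\le\bo y$ whenever $\neg x=0$ and $x\le y$.
\end{itemize}
Call $x$ {\em dense} if $\neg x=0$. The dense elements form a proper filter, and outside this filter $\bo$ is determined by the postulates.

The logic $\MTL_\bo$ adds to \MTL\ the axioms $\neg(\varphi\wedge\neg\varphi\wedge\bo\varphi)$, $\bo\bar1$ and $\bo\bar0$, and the rules
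$$\frac{(\varphi\leftrightarrow\psi)\vee\delta}{(\bo\varphi\leftrightarrow\bo\psi)\vee\delta}\qquad\qquad
\frac{(\neg\neg\varphi\wedge(\varphi\to\psi))\vee\delta}{(\bo\varphi\to\bo\psi)\vee\delta}\ .$$
Its chains are the MTL-chains with a consistency operator. The logic $\MTL_\bo^{dat}$ has the further axiom
$$(\bo\mathrm{EM})\qquad \bo\varphi\to\varphi\vee\neg\varphi .$$

Any extension L of $\MTL_\bo$ by axioms and by finitary rules with an arbitrary side disjunct $\delta$ is strongly complete with respect to its chains \cite{CN,CEG}. Its {\em degree-preserving companion} $\mathrm L^\le$ \cite{Bou,CEG} satisfies, for finite $\Gamma$,
$$\Gamma\vdash_{\mathrm L^\le}\varphi\quad\mbox{iff}\quad\vdash_{\mathrm L}\textstyle\bigwedge\Gamma\to\varphi .$$
It is the companion that can be paraconsistent.

\section{Axiomatizing the greatest operator that recovers classical logic}\label{ax}

\subsection{Operators that recover classical logic}

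We take classical logic {\bf CPL} in the full language of \MTL, reading both $\wedge$ and $\conj$ as conjunction.

\begin{definition}
A consistency operator on an MTL-chain {\em recovers classical logic} if
$$\bo p_1\wedge\dots\wedge\bo p_n\wedge\textstyle\bigwedge\Gamma\to\varphi$$
is valid in the chain whenever $\Gamma$ is finite, $\Gamma\vdash_{\bf CPL}\varphi$, and $p_1,\dots,p_n$ are the variables of $\Gamma\cup\{\varphi\}$.
\end{definition}

\begin{proposition}\label{rec}
A consistency operator recovers classical logic iff $\bo x\le x^k$ for every dense $x$ and every $k$. Hence, on a chain in which all the infima $x^\omega$ exist, the greatest such operator is
$$\bo^\omega x=\left\{\begin{array}{ll}1,&\mbox{if }x=0,\\ x^\omega,&\mbox{if $x$ is dense},\\ 0,&\mbox{otherwise}.\end{array}\right.$$
\end{proposition}

\begin{proof}
For necessity, use the classical tautologies $(p\vee\neg p)^k$. For sufficiency, take an evaluation under which the antecedent is not $0$. By (c1), the value of each $p_i$ is $0$ or dense. Let $x$ be the least nonzero one, or $1$ if there is none. The set $\{0\}\cup F(x)$ is an MTL-subalgebra, and collapsing $F(x)$ to $1$ is a homomorphism onto the two-element chain. The members of $\Gamma$ have values in $F(x)$, so $\varphi$ does too. Its value is therefore at least $x^k\ge\bo x$ for some $k$. The last claim follows because $\bo^\omega$ satisfies (c1)--(c3).
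\end{proof}

\begin{remark}\rm
If $\conj$ does not occur, the values in this proof stay in $\{0\}\cup[x,1]$, and $\bo x\le x$ suffices. So for $\conj$-free formulas the exponent in the adjustment theorem for $\MTL_\bo^{dat}$ can always be $1$, a point left open in \cite[Section~6]{CEG}.

With $\conj$ present, the logic of {\em all} operators that recover classical logic is obtained from $\MTL_\bo$ by adding the axioms $\bo\varphi\to(\varphi\vee\neg\varphi)^k$, $k\ge1$. It is not finitely axiomatizable: the product t-norm with $\bo x=x^k$ for $x>0$ validates just the first $k$ of them.
\end{remark}

\subsection{Barriers and the logic \Lw}

\begin{definition}
Let $x<1$ in an MTL-chain. A {\em barrier} of $x$ is an element $r<1$ such that $xr=r$ or $x\to r=r$. We say that $x$ {\em traverses} a filter $G$ if $x\in G$ and $x\to r>r$ for all $r\in G\setminus\{1\}$.
\end{definition}

\begin{lemma}\label{bar}
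Every barrier of $x<1$ is a lower bound of the powers of $x$. If $x^\omega$ exists, it is the greatest barrier of $x$.
\end{lemma}

\begin{proof}
If $xr=r$ then $r=x^nr\le x^n$. If $x\to r=r<1$ then $x^n\to r=r<1$, so $r<x^n$. Now let $c=x^\omega$ and suppose $x\to c>c$. Then $x^n\le x\to c$ for some $n$. Hence $x^{n+1}=x^{n+2}=c$, and $xc=c$.
\end{proof}

Let $\beta(\varphi,\psi)$ abbreviate $(\psi\to\varphi\conj\psi)\vee((\varphi\to\psi)\to\psi)$. In a chain, for $x<1$, we have $\beta(x,r)=1$ iff $r=1$ or $r$ is a barrier of $x$.

\begin{definition}
The logic \Lw\ extends $\MTL_\bo^{dat}$ by the following axiom and rule:
$$\mathrm{(Fix)}\quad\beta(\varphi,\bo\varphi)\qquad\qquad
\mathrm{(Ind)}\quad\frac{(\neg\neg\varphi\wedge\beta(\varphi,\psi))\vee\delta}{\psi\vee(\psi\to\bo\varphi)\vee\delta}\ .$$
\end{definition}

\begin{proposition}[Chain completeness]\label{chain}
\Lw\ is strongly complete with respect to the MTL-chains with a consistency operator that sends each dense $x<1$ to the greatest barrier of $x$. These include every MTL-chain in which all the $x^\omega$ exist, expanded with $\bo^\omega$.
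\end{proposition}

\begin{proof}
By Section~\ref{pre2} we only need to identify the chains of the logic. For dense $x<1$, axioms ($\bo$EM) and (Fix) together say that $\bo x$ is a barrier of $x$, and (Ind) says that no barrier is greater. For all other $x$ these postulates follow from (c1) and (c2), since $\beta(x,0)=\beta(x,1)=1$. The last claim follows from Lemma~\ref{bar}.
\end{proof}

A greatest barrier may lie far below the powers of $x$. In Chang's MV-chain, for instance, the coatom has $0$ as its only barrier, while its powers have infinitely many lower bounds. The next lemma describes what remains true in general.

\begin{lemma}\label{Gx}
Let $c$ be the greatest barrier of $x<1$. Put $G_x=(c,1]$ if $x\to c=c$, and $G_x=[c,1]$ otherwise.
\begin{itemize}
\item[(a)] $G_x$ is a filter traversed by $x$. If $x\to c=c$, then $xr<r$ for all $r\in G_x$, so $G_x$ has no least element.
\item[(b)] If $y\in G_x\setminus\{1\}$ has a greatest barrier, then $G_y\subseteq G_x$.
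\end{itemize}
\end{lemma}

\begin{proof}
Suppose $x\to c=c$, so that $x>c$. For $y>c$, the element $r=y\to c$ satisfies $c\le r<1$ and $x\to r=r$. By maximality, $y\to c=c$. Thus $y,z>c$ implies $yz\to c=c$, so $yz>c$.

Suppose instead that $x\to c>c$, so that $xc=c$ and $x\ge c$. The element $r=c\to c^2$ satisfies $r\ge c$ and $x\to r=r$. Hence $r>c$, and by maximality $r=1$. So $c$ is idempotent.

In both cases $G_x$ is a filter containing $x$, and the rest of (a) follows from the maximality of $c$. For (b), in the first case $y\to c=c$, so $c\notin G_y$ by (a). In the second case $yc=c$, so the greatest barrier of $y$ is at least $c$.
\end{proof}

\section{Turning greatest barriers into infima of powers}\label{emb}

Given a finite part of a chain, we shall make all its elements periodic, from the bottom upwards. We do this so that the powers of each designated $x$ reach the bottom of $G_x$. A filter $G_x$ without a least element must first be truncated. We keep a record that allows us to make it infinite again at the end.

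\subsection{Traversed filters}

In this subsection $p$ traverses a filter $G$ of $A$, and $F=F(p)$. We write $[y]$ for the $F$-class of $y$, and use $h,j,k$ for elements of $A/F$. The notation $h\tge h'$ means that $h\ge h'$ and that both lie in the same $G$-class. Its strict version is $h\tg h'$. The final computation in the next proof is familiar from the theory of hoops \cite{BF}; compare also \cite{HM}.

\begin{lemma}\label{trav}
\begin{itemize}
\item[(a)] If $z\in A$ and $pz=z$, then $z$ is $G$-fixed. In particular, if $p$ is periodic, some power of $p$ is the least element of $G$.
\item[(b)] If $h\tge h'$ then $h(h\to h')=h'$.
\item[(c)] If $h>h'$ and $hk=h'k$, then $y'u$ is $G$-fixed for all $y'\in h'$ and $u\in k$.
\item[(d)] If $G$ has a least element and $F\ne G$, then $G/F$ is an MV-chain.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $g\in G$, the element $r=z\to gz$ is in $G$ and satisfies $p\to r=r$. So $r=1$. If $z$ is an idempotent power of $p$, this gives $z=gz\le g$.

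(b) Assume $h\tg h'$, take $y\in h$ and $y'\in h'$, and let $r=y\to y'$. Then $p\to r>r$, so $y(p\to r)>y'$. Multiplying by $p$ gives $py'\le yr\le y'$.

(c) Take $y\in h$ and $f\in F$ with $fyu\le y'u$. Since $pfy\in h$, we have $y'\le pfy$. So $y'u\le pfyu\le py'u$, and (a) applies.

(d) We first show that in $G/F$,
\begin{equation}\label{tan}
a\to r=r\quad\mbox{implies}\quad a=1\mbox{ or }r=1.
\end{equation}
Take representatives $a\in G\setminus F$ and $r\in G$ such that $s=a\to r$ is in $[r]$. Then $s\le f\to r$ for some $f\in F$. Since $a\le pf$, we get $p\to s\le pf\to r\le s$. So $s=1$ and $r\in F$.

By (b), $G/F$ is a BL-chain. Let $h\ge k$ in $G/F$, and put $j=(h\to k)\to k$ and $a=j\to h$. Then $h=ja$ and $j\to k=h\to k$, so $h\to k=a\to(h\to k)$. By (\ref{tan}), $a=1$ or $h=k$, and in both cases $j=h$. Taking the least element for $k$, we see that negation is involutive.
\end{proof}

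Under the hypotheses of (d), fix $\ell:G/F\to[0,\lambda]\subseteq H$ as in (F3). For $h\tge h'$ anywhere in $A/F$, define the {\em distance} $d(h,h')=\ell(h\to h')$. It is $0$ exactly when $h=h'$.

\begin{lemma}\label{dist}
\begin{itemize}
\item[(a)] If $h\tge h'\tge h''$, then $d(h,h'')=d(h,h')+d(h',h'')$.
\item[(b)] If $h\tge h'$, then $d(hk,h'k)\le d(h,h')$ for every $k$.
\item[(c)] Suppose the inequality in (b) is strict; we then say that $(h,h',k)$ {\em overflows}. Then $y'u$ is $G$-fixed for all $y'\in h'$ and $u\in k$, and there is $j$ such that
$$h\tge j\tg h',\qquad d(h,j)=d(hk,h'k),\qquad jk=h'k .$$
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{trav}(b), $h'\to h''=(h\to h')\to(h\to h'')$, which gives (a). Let $a=hk\to h'k$. Then $a\ge h\to h'$, which gives (b). Put $j=ha$. By Lemma~\ref{trav}(b), $j\ge h'$ and $jk=h'k$. Also $a\le h\to j\le hk\to jk=a$, so $d(h,j)=\ell a$. In the case of overflow this forces $j\ne h'$, and Lemma~\ref{trav}(c) applies to $j>h'$.
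\end{proof}

\subsection{Retracts, gauges and truncation}

From now on $B$ is a finite subset of $A$ containing $0$ and $1$.

\begin{definition}
A {\em $B$-retract} of $A$ is an MTL-chain $D$, with product $*$, together with a submonoid $M$ of $A$ and a monoid homomorphism $\rho:M\to D$, such that:
\begin{itemize}
\item $B\subseteq D\subseteq M$, the order of $D$ is that of $A$, and $\rho$ is the identity on $D$;
\item if $a$, $b$ and $a\to b$ are in $B$, then $a\to b$ is also their residuum in $D$.
\end{itemize}
The retract is {\em along} a filter $U$ if $\rho(y)\equiv_U y$ for all $y\in M$.
\end{definition}

Thus $y*z=\rho(yz)$, and the inclusion of $B$ in $D$ is a partial embedding. Equalities between products of elements of $B$ remain true in $D$. In particular, periodic elements of $B$ remain periodic. We do not require $\rho$ to be monotone.

\begin{definition}
A {\em gauge} on a filter $[e,1]$ is an order-reversing map $w$ from it to a totally ordered abelian group such that $w(1)=0$ and
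$$w(yz)\le w(y)+w(z),\quad\mbox{with equality whenever }yz>e .$$
\end{definition}

By induction, the same condition holds for products of any number of factors.

\begin{lemma}\label{keep}
Let $e\le x$ be in $B$, and suppose that $[e,1]$ is a filter with a gauge that is positive at $x$. Then the same holds in every $B$-retract along a filter $U$ with $x\notin U$.
\end{lemma}

\begin{proof}
The gauge $w$ is additive on $U$, because $U\subseteq(x,1]$. So the group elements bounded in absolute value by some $w(u)$, $u\in U$, form a convex subgroup. It does not contain $w(x)$: from $w(x)\le w(u)$ we would get $2w(x)\le w(u^2)\le w(x)$.

Factor out this subgroup. Then $w$ becomes constant on each $U$-class in $[e,1]$, since $uy\le z\le y$ gives $w(y)\le w(z)\le w(u)+w(y)$. Hence $w(y*z)=w(yz)$ for $y,z\in D\cap[e,1]$. Finally, $y*z>e$ implies $yz>e$, because $\rho(e)=e$.
\end{proof}

The next lemma is a relative version of the construction of Blok and van Alten \cite{BvA}.

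\begin{lemma}[Truncation]\label{trunc}
Let $G$ be a filter without a least element, and suppose that all elements of $B\setminus G$ are periodic. For every sufficiently small $e\in G$ there is a $B$-retract $D$ along $G$ such that $D\cap G$ is the interval $[e,1]$ of $A$, with product $yz\vee e$ and with the residuum of $A$.

If moreover $x\in B\cap G$ satisfies $xr<r$ for all $r\in G$, then $D\cap G$ has a gauge that is positive at $x$.
\end{lemma}

\begin{proof}
The submonoid $T$ generated by $B\setminus G$ is finite. Let $M=\{gt:g\in G,\ t\in T\}$. For $a\in A$ and $t\in T$, the set of elements of $Gt$ below $a$ is empty or has the greatest element $t(t\to a)$. So $M$ has a greatest element below each $a\in A$. Hence $M$ is an MTL-chain, and its residuum $y\Rightarrow z$ equals $y\to z$ whenever the latter is in $M$.

For $y\in M$ let $\tau(y)$ be the greatest element of $M$ in the $G$-class of $y$. It exists and lies in $T$, since $gt\le t$ and $gt\equiv_G t$. Let $e\in G$ be so small that $e\tau(b)\le b$ for all $b\in B$, and put
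$$D=[e,1]\ \cup\ \tau(M)\ \cup\ \{y\Rightarrow b:y\in M,\ b\in B\}.$$
Each of the three sets is closed under $z\mapsto y\Rightarrow z$ for $y\in M$. For the second one, let $t\in\tau(M)$ and let $u\in M$ satisfy $u\equiv_G y\Rightarrow t$. Then $yu$ is equivalent to an element below $t$, so $yu\le t$ and $u\le y\Rightarrow t$.

The least element of $D$ above $y\in M$ is
$$\rho(y)=(y\vee e)\wedge\tau(y)\wedge\bigwedge_{b\in B}((y\Rightarrow b)\Rightarrow b).$$
Since $B\subseteq D$ and $y\le\rho(y)\le\tau(y)$, (F2) shows that $D$ is a $B$-retract along $G$. If $y\Rightarrow b\in G$, then $y\le\tau(b)$, so $y\Rightarrow b\ge e$. Also $\tau(M)\cap G=\{1\}$. Therefore $D\cap G=[e,1]$, with the stated operations.

For the last claim, define $y\lesssim z$ on $G$ to mean that $yr\le zr$ for some $r\in G$. This is a total preorder which extends $\le$, is compatible with the product, and is cancellative. Passing to the ordered group of fractions and reversing the order, we get a homomorphism $w$ such that $w(y)\ge w(z)$ iff $y\lesssim z$. The hypothesis on $x$ says that $w(x)>0$. The restriction of $w$ to $[e,1]$ is a gauge for the product $yz\vee e$.
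\end{proof}

\subsection{Splicing}

Truncating $F(p)$ makes $p$ periodic, but it creates a new barrier. The next construction avoids this. It keeps a long interval from each of finitely many $F(p)$-classes and joins the intervals end to end, so that repeated multiplication by $p$ passes from one to the next.

\begin{lemma}[Splicing]\label{splice}
Let $G=[e,1]$ be a filter with $e\in B$. Let $p\in B$ be a non-periodic element that traverses $G$, and suppose that all elements of $B\setminus F(p)$ are periodic. Then there is a $B$-retract $D$ along $G$ such that:
\begin{itemize}
\item[(i)] $p$ is periodic in $D$;
\item[(ii)] every filter of $A$ not containing $p$ is a filter of $D$, with the same operations;
\item[(iii)] if $x\ge p$ traverses $G$ in $A$, then $x$ traverses $G\cap D$ in $D$;
\item[(iv)] if $x\ge p$ and $G$ has a gauge that is positive at $x$, then so has $G\cap D$.
\end{itemize}
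\end{lemma}

\begin{proof}
Put $F=F(p)$. Since $p$ is not periodic, $e\notin F$, so Lemmas~\ref{trav} and~\ref{dist} apply.

\smallskip\noindent{\em Step 1: the monoid $M$.}
Let $M_0$ be the submonoid generated by $B$, and let $S$ be the set of $F$-classes that meet $M_0$. By hypothesis, $S$ is a finite submonoid of $A/F$. For $h\in S$ let $\theta_h=\max(h\cap M_0)$, which exists by (F1). Since $\theta_h\theta_k\le\theta_{hk}$, the set
$$M=\{y:[y]\in S\mbox{ and }y\le\theta_{[y]}\}$$
is a submonoid. It contains $B$ and $F$.

For each overflowing triple $(h,h',k)$ in $S$, take $j$ as in Lemma~\ref{dist}(c), and choose a {\em witness} $z\in j$ such that $z\theta_k$ is $G$-fixed. This is possible because $jk$ contains the $G$-fixed element $\theta_{h'}\theta_k$: any element of $j$, multiplied by a high power of $p$, will do. Let $Z$ be the finite set consisting of $B$, the $\theta_h$, and the witnesses.

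\smallskip\noindent{\em Step 2: passing between classes.}
Apply (F4) to all the distances between classes that meet $Z$. After discarding unused elements we have $0<s_i\le\lambda$. Choose $\sigma_i\in G$ with $\ell[\sigma_i]=s_i$. For classes $h\tge h'$ meeting $Z$, write $d(h,h')=\sum n_is_i$ and put
$$\sigma_{h,h'}=\prod\sigma_i^{n_i}.$$
This element depends only on $d(h,h')$, and its class is $h\to h'$. So multiplication by it maps $h$ into $h'$. Moreover,
\begin{equation}\label{coc}
\sigma_{h,h}=1,\qquad\sigma_{h,h'}\,\sigma_{h',h''}=\sigma_{h,h''}.
\end{equation}
We can choose the $\sigma_i$ so that
\begin{equation}\label{big}
z\,\sigma_{[z],[z']}>z'\qquad\mbox{whenever }z,z'\in Z\mbox{ and }[z]\tg[z'].
\end{equation}
Indeed, for one such pair write $\sigma_{[z],[z']}=\sigma_iy$, where $y$ is the product of the remaining factors. Let $q=y\to(z\to z')$. By (F3), $\ell[q]=s_i$. So $q<1$, and $p\to q$ is a strictly greater element of the same class. Replacing $\sigma_i$ by $\sigma_i\vee(p\to q)$ gives the inequality for this pair. Increasing a $\sigma_i$ preserves the inequalities already obtained, so we can treat the pairs in turn.

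\smallskip\noindent{\em Step 3: the map $\rho$.}
A {\em shift} of $y\in M$ is an element $y\sigma_{[y],h'}$ that belongs to $M$, where $h'\in S$ and $[y]\tge h'$. There are finitely many shifts, and $y$ is one of them. Let $\rho(y)$ be the least one, and let $D=\rho(M)$. Clearly $\rho(y)\le y$ and $\rho(y)\equiv_G y$.

By (\ref{coc}), if $y'$ is a shift of $y$, then the shifts of $y'$ are the shifts of $y$ that are at most $y'$. So $\rho(y')=\rho(y)$, and $D$ is the set of fixed points of $\rho$. Explicitly, for $y\in h\cap M$,
\begin{equation}\label{inD}
y\in D\quad\mbox{iff}\quad y\sigma_{h,h'}>\theta_{h'}\mbox{ for all }h'\in S\mbox{ with }h\tg h'.
\end{equation}
Hence $h\cap D$ is upward closed in $h\cap M$. By (\ref{big}), $D$ contains $B$ and all the $\theta_h$.

We shall use the following comparison principle.
\begin{itemize}
\item[(C)] Let $y,y'\in M$ with $[y]\tge[y']$ and $y\sigma_{[y],[y']}\ge y'$. Then $\rho(y)\ge\rho(y')$. If $y\sigma_{[y],[y']}>y'$ and $y'\in D$, then $\rho(y)>y'$.
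\end{itemize}
To prove it, let $k=[\rho(y)]$. Both claims are clear if $k>[y']$. Otherwise
$$\rho(y)=y\,\sigma_{[y],[y']}\,\sigma_{[y'],k}\ \ge\ y'\sigma_{[y'],k}.$$
The right side is therefore a shift of $y'$, which gives the first claim. If $y'\in D$, it follows that $k=[y']$, which gives the second.

\smallskip\noindent{\em Step 4: the product.}
We claim that $\rho(y)u$ is a shift of $yu$ for all $y,u\in M$. Let $h=[y]$, $h'=[\rho(y)]$ and $k=[u]$. If $(h,h',k)$ does not overflow, then $\sigma_{hk,h'k}=\sigma_{h,h'}$ and the claim is immediate.

If it overflows, then $\rho(y)u$ is $G$-fixed. Let $z\in j$ be the witness. By (\ref{coc}) and (\ref{big}),
$$y\,\sigma_{h,j}\,\sigma_{j,h'}=\rho(y)\le\theta_{h'}<z\,\sigma_{j,h'},$$
so $y\sigma_{h,j}<z$. Since $\sigma_{hk,h'k}=\sigma_{h,j}$, we get $yu\,\sigma_{hk,h'k}\le z\theta_k$. Both $z\theta_k$ and $\rho(y)u$ are the least element of the $G$-class of $yu$. Hence $yu\,\sigma_{hk,h'k}=\rho(y)u$, as claimed.

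It follows that $\rho(\rho(y)u)=\rho(yu)$. So $y*u=\rho(yu)$ makes $D$ a commutative monoid with unit $1$, and $\rho$ is a homomorphism.

\smallskip\noindent{\em Step 5: monotonicity.}
Let $y'\le y$ and $u$ be in $D$, with classes $h'$, $h$ and $k$. Since $\rho$ preserves $G$-classes, $y'*u\le y*u$ holds if $y'u\not\equiv_G yu$, and also if $y'u$ is $G$-fixed. Assume that neither is the case.

Then $y'\equiv_G y$, for otherwise $y'u\le eyu$, and $eyu$ is the least element of the $G$-class of $yu$. So $h\tge h'$, and $(h,h',k)$ does not overflow by Lemma~\ref{dist}(c). We have $y\sigma_{h,h'}\ge y'$, by assumption if $h=h'$ and by (\ref{inD}) otherwise. Thus $yu\,\sigma_{hk,h'k}\ge y'u$, and (C) applies.

\smallskip\noindent{\em Step 6: residua.}
Fix $a,b\in D$ and $k\in S$. An element $u\in k$ belongs to $M$ and satisfies $\rho(au)\le b$ iff
$$u\le\theta_k\wedge\big(a\,\sigma_{[a]k,h'}\to(\theta_{h'}\wedge b)\big)$$
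for some $h'\in S$ with $[a]k\tge h'$. Since $k$ is an interval containing $\theta_k$, the set of these $u$ is empty or has a greatest element. If the set meets $D$, its greatest element is in $D$. As $S$ is finite and $a*0\le b$, there is a greatest $u\in D$ with $a*u\le b$. So $D$ is an MTL-chain.

Now let $a$, $b$ and $q=a\to b$ be in $B$. Then $a*q\le aq\le b$. Let $u\in D$ with $u>q$, so that $au>b$. We must show that $a*u>b$. This is clear if $au\not\equiv_G b$. Otherwise, the identity $u\to q=au\to b$ shows that $[u]\tge[q]$ and that $\sigma_{[u],[q]}$ and $\sigma_{[au],[b]}$ are the same element $\sigma$. We have $u\sigma>q$, by assumption if $[u]=[q]$ and by (\ref{inD}) otherwise. So $au\sigma>b$, and (C) gives $a*u>b$.

Thus $D$ is a $B$-retract along $G$.

\smallskip\noindent{\em Step 7: properties (i)--(iii).}
For large $n$ we have $p^n\sigma_{[1],[e]}=e$, so $\rho(p^n)=e$. This proves (i). Since $p\in D$, the whole interval $[p,1]$ is contained in $D$, which gives (ii).

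For (iii), let $r\in G\cap D$ with $r<1$, and let $h=[r]$. We need $u\in D$ with $u>r$ and $x*u\le r$. If $r<\theta_h$, take $u=(x\to r)\wedge\theta_h$.

If $r=\theta_h$, then $h\neq[1]$. Let $h^+$ be the successor of $h$ in $S$, and put $\sigma=\sigma_{h^+,h}$ and $t=\sigma\to\theta_h$. Then $t\in h^+$ by (F3), and $t<\theta_{h^+}$ by (\ref{big}). Take $u=(x\to t)\wedge\theta_{h^+}$. Since $u>t$, we have $u\sigma>\theta_h$, and (C) gives $\rho(u)>\theta_h$. So $\rho(u)\in h^+$, that is, $u\in D$. On the other hand, $xu\in h^+$ and $xu\le t$. Hence $xu\sigma\le\theta_h$ is a shift of $xu$, and $x*u\le r$.

\smallskip\noindent{\em Step 8: property (iv).}
Let $w$ be the gauge, and let $\mu$ be the additive map on the span of the $s_i$ with $\mu(s_i)=w(\sigma_i)$. For $y\in G$ whose class meets $Z$, we have $\ell[y]=d([1],[y])$, so we may put
$$w'(y)=w(y)-\mu(\ell[y]).$$
Then $w'=w$ on $F$, and $w'$ is order-reversing on each class. For classes $h\tge h'$ in $G/F$ that meet $Z$, and for $y\in h$,
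\begin{equation}\label{wsh}
w'(y\sigma_{h,h'})\le w'(y),\quad\mbox{with equality if }y\sigma_{h,h'}>e.
\end{equation}
If $y,y'\in G\cap D$ and $[y]>[y']$, then $y\sigma_{[y],[y']}>y'\ge e$ by (\ref{inD}). So $w'(y)\le w'(y')$ by (\ref{wsh}). Hence $w'$ is order-reversing on $G\cap D$.

Let $y,u\in G\cap D$ have classes $h$ and $k$. If $\ell h+\ell k\le\lambda$, then $\ell(hk)=\ell h+\ell k$, and so
$$w'(y*u)\le w'(yu)\le w'(y)+w'(u),$$
with equalities if $y*u>e$. If $\ell h+\ell k>\lambda$, then $([1],h,k)$ overflows, so $y*u=e$. The witness $z$ satisfies $\ell[z]+\ell k=\lambda$ and $zu=e$, whence $w'(e)\le w'(z)+w'(u)$. Also $z\sigma_{[z],h}>\theta_h\ge y$ by (\ref{big}), so $w'(z)\le w'(y)$ by (\ref{wsh}). Thus $w'(y*u)\le w'(y)+w'(u)$ in this case too. So $w'$ is a gauge on $G\cap D$, and $w'(x)=w(x)>0$.
\end{proof}

\subsection{The embedding theorem}

Let $C$ be a finite MTL-chain and let $E$ be a set of idempotents of $C$ other than $0$ and $1$. For each $e\in E$ let $w_e$ be an integer-valued gauge on $[e,1]$ with $w_e(e)>0$. The {\em unfolding} $C^+$ of these data is obtained by replacing each $e\in E$ with a descending sequence
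$$(e,w_e(e))>(e,w_e(e)+1)>\cdots .$$
Let $\pi:C^+\to C$ be the projection. For $\pi a\ge e$, put $\hat w_e(a)=n$ if $a=(e,n)$, and $\hat w_e(a)=w_e(\pi a)$ otherwise. Define
$$ab=\left\{\begin{array}{ll}(e,\hat w_e(a)+\hat w_e(b)),&\mbox{if }\pi a\,\pi b=e\in E,\\ \pi a\,\pi b,&\mbox{if }\pi a\,\pi b\notin E.\end{array}\right.$$

\begin{lemma}\label{unf}
$C^+$ is an MTL-chain, and the inclusion of $C\setminus E$ in $C^+$ is a partial embedding. Let $a\in C^+$ and let $f$ be the idempotent power of $\pi a$. Then $a^\omega=f$ if $f\notin E$. Otherwise $a^\omega$ is the greatest element below $\pi^{-1}(f)$.
\end{lemma}

\begin{proof}
The product is well defined by the subadditivity of gauges. The maps $\pi$ and $\hat w_e$ are homomorphisms on their domains; for $\hat w_e$ this uses additivity above $e$. The map $\pi$ preserves the order and the $\hat w_e$ reverse it. Elements of $C^+$ are determined, and compared, first by $\pi$ and then, over $e\in E$, by $\hat w_e$. So $C^+$ is a totally ordered commutative monoid with unit $1$. Each of its nonempty subsets has a greatest element, so it is an MTL-chain.

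If $a$, $b$ and $a\to b$ are in $C\setminus E$, then for $u\in C^+$ we have $au\le b$ iff $a\,\pi u\le b$ iff $u\le a\to b$. This gives the partial embedding.

Finally, for large $n$, $a^n=f$ if $f\notin E$, and $a^n=(f,n\hat w_f(a))$ if $f\in E$. In the latter case $\hat w_f(a)>0$, because $w_f(f)>0$. So the powers of $a$ are coinitial in $\pi^{-1}(f)$.
\end{proof}

\begin{theorem}[Realization of barriers]\label{main}
Let $B$ be a finite subset of an MTL-chain $A$, with $0,1\in B$. Let $X\subseteq B\setminus\{1\}$, and suppose that each $x\in X$ has a greatest barrier $c_x$ in $A$, with $c_x\in B$. Then there is a partial embedding $f$ of $B$ into an unfolding $C^+$ such that
$$f(c_x)=\inf_n f(x)^n\qquad\mbox{for all }x\in X.$$
There is also such a partial embedding into a real MTL-chain. If $x\to c_x>c_x$ for all $x\in X$, there is one into a finite MTL-chain.
\end{theorem}

\begin{proof}
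Consider the filters $G_x$ of Lemma~\ref{Gx}. The filter $G_x$ determines $c_x$, as its least element if it has one, and as the greatest element outside it otherwise. Suppose $G_{x'}=G_x$ and $x'\le x$. Then the conclusion for $x$ implies the one for $x'$, since $f(c_x)$ is still a barrier of $f(x')$. So we keep in $X$ only the greatest element for each filter. By Lemma~\ref{Gx}, the following then hold for $x,x'\in X$.
\begin{itemize}
\item[(I1)] $x$ traverses $G_x$.
\item[(I2)] If $x'<x$, then $x'\notin G_x$.
\item[(I3)] Either $G_x$ has a least element $e_x$ and $e_x\in B$, or $xr<r$ for all $r\in G_x$.
\end{itemize}

We repeatedly replace $A$ by a $B$-retract $D$ and each $G_x$ by $G_x\cap D$, sometimes enlarging $B$. We shall preserve (I1)--(I3) and, once it has been obtained, the existence of a gauge on $G_x$ that is positive at $x$.

A step along a filter $U$ preserves these properties for $x$ in either of two situations:
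\begin{itemize}
\item[($\alpha$)] $G_x$ remains the same filter, with the same operations;
\item[($\beta$)] $x$ is periodic and $x\notin U$.
\end{itemize}
This is clear for ($\alpha$). In situation ($\beta$), Lemma~\ref{trav}(a) gives $x^n=e_x$ for some $n$. This equality persists in $D$ and implies (I1), since $x\to r=r\ge e_x$ gives $r=e_x\to r=1$. Gauges persist by Lemma~\ref{keep}. Condition (I2) persists in every step.

Suppose that $B$ has a non-periodic element, and let $p$ be the least one. Then all elements of $B\setminus F(p)$ are periodic. When we truncate a filter $U$, we choose $e$ strictly below $B\cap U$ and outside every $G_x$ properly contained in $U$. Those $x$ are then in situation ($\alpha$).

\smallskip\noindent{\em Case 1: $p\in G_x$ for some non-periodic $x\in X$.}
Put $U=G_x$. Since $p\le x$, the element $p$ traverses $U$. If $U$ has no least element, apply Lemma~\ref{trunc} to it, and add the new idempotent $e_x=e$ to $B$. This preserves (I1) for $x$ and provides a gauge that is positive at $x$. If $U$ has a least element, apply Lemma~\ref{splice}. This makes $p$ periodic, and preserves (I1) and the gauge, if any, for $x$.

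Consider another $x'\in X$. If $x'<x$, then $x'\notin U$ by (I2), so $x'<p$ and $x'$ is in situation ($\beta$). If $x'>x$, then $p\notin G_{x'}$ by (I2), and $x'$ is in situation ($\alpha$).

\smallskip\noindent{\em Case 2: there is no such $x$.}
Apply Lemma~\ref{trunc} to $U=F(p)$. This makes $p$ periodic. Let $x\in X$. If $p\notin G_x$, then $x$ is in situation ($\alpha$). If $p\in G_x$, then $x$ is periodic. Moreover $x\notin U$, since otherwise a power of $p$ would equal $e_x$ and $p$ would be periodic. So $x$ is in situation ($\beta$).

\smallskip
Each step decreases the number of non-periodic elements of $B$ plus the number of filters $G_x$ without a least element. So the process ends with all elements of $B$ periodic. The submonoid $C$ that they generate is then a finite MTL-chain, in which the original set $B$ is partially embedded. In $C$, each $e_x$ is the idempotent power of $x$.

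Let $E$ be the set of the idempotents added in Case~1. It is disjoint from the original $B$. If $x\to c_x>c_x$, then $e_x=c_x\notin E$. If $x\to c_x=c_x$, then $e_x\in E$, and $e_x$ is the successor of $c_x$ in $C$, because $G_x$ was originally $(c_x,1]$. In this case $[e_x,1]$ has a gauge that is positive at $x$, and hence at $e_x$. We may take it to be integer-valued: apply (F4) to the nonnegative differences of its finitely many values, and send each $s_i$ to $1$.

By Lemma~\ref{unf}, the unfolding $C^+$ is as required, and it is finite if $E$ is empty. The claim about real chains follows from (F5).
\end{proof}

\section{Real completeness and decidability}\label{cd}

\begin{theorem}[Finite strong real completeness]\label{compl}
For finite $\Gamma$, the following are equivalent:
\begin{itemize}
\item[(a)] $\Gamma\vdash_{\Lw}\varphi$;
\item[(b)] in every real MTL-chain with the operator $\bo^\omega$, each evaluation that gives the value $1$ to all of $\Gamma$ gives the value $1$ to $\varphi$;
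\item[(c)] the same holds in every unfolding $C^+$ with the operator $\bo^\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{chain}, (a) implies (b) and (c). Suppose that (a) fails, and take a countermodel $v$ in a chain as in Proposition~\ref{chain}. Let $B$ consist of $0$, $1$, the values of the subformulas of $\Gamma\cup\{\varphi\}$, and the negations of these values. Let $X$ be the set of the dense values $v(\psi)<1$ such that $\bo\psi$ is a subformula, and let $c_x=\bo x$.

Take $f$ as in Theorem~\ref{main}, with values in a real chain or in an unfolding. For the value of a subformula, $f$ preserves and reflects being $0$, being $1$, and being dense. Hence $f(v(\bo\psi))=\bo^\omega f(v(\psi))$ for every subformula $\bo\psi$. By induction, the evaluation $p\mapsto f(v(p))$ gives each subformula $\psi$ the value $f(v(\psi))$. So (b) and (c) fail.
\end{proof}

\begin{theorem}[Decidability]\label{decid}
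Derivability from finite sets of premises is decidable in \Lw\ and in $(\Lw)^\le$.
\end{theorem}

\begin{proof}
Derivability in \Lw\ is recursively enumerable, since the calculus is finite. An unfolding is given by finite data, and its operations are computable from them. Indeed, its order, product and residuum are effectively definable in Presburger arithmetic, and Lemma~\ref{unf} computes $a^\omega$. By Theorem~\ref{compl}(c), non-derivability is therefore recursively enumerable too. The problem for $(\Lw)^\le$ reduces to theoremhood in \Lw.
\end{proof}

\begin{corollary}
The logic $(\Lw)^\le$ is an LFI in which $\bo$ propagates through $\wedge$, $\to$ and $\conj$. For finite $\Gamma\cup\{\varphi\}$ without $\bo$, with variables $p_1,\dots,p_n$,
$$\Gamma\vdash_{\bf CPL}\varphi\quad\mbox{iff}\quad\bo p_1,\dots,\bo p_n,\Gamma\vdash_{(\Lw)^\le}\varphi .$$
\end{corollary}

\begin{proof}
The value $1/2$ in the real {\L}ukasiewicz chain shows that $p,\neg p$ do not explode. The two-element chain shows the same for $\bo p,p$ and for $\bo p,\neg p$. The premises $\bo\varphi,\varphi,\neg\varphi$ explode by (c1). So the logic is an LFI.

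Propagation means that $\bo\varphi\wedge\bo\psi\to\bo(\varphi\#\psi)$ is a theorem. For $\wedge$ and $\to$ it holds already in $\MTL_\bo$ \cite[Section~5]{CEG}. For $\conj$ we use Theorem~\ref{compl}. The only nontrivial case is that of dense values $x\le y$, where $(xy)^\omega\ge(x^2)^\omega=x^\omega$.

The displayed equivalence follows from Proposition~\ref{rec} and Theorem~\ref{compl} in one direction, and from the two-element chain in the other.
\end{proof}

Neither the use of infinite countermodels nor the restriction to finite $\Gamma$ can be avoided.

\begin{example}\rm
(1) In a finite chain of the logic, $\bo x$ is idempotent by Lemma~\ref{bar}, so $\bo p\to\bo p\conj\bo p$ is valid. Consider, however, the chain
$$0<c<\dots<x^2<x<1,\qquad c^2=0,\quad xc=c.$$
Here $x$ is dense and $\bo^\omega x=c$, so the formula fails. Thus \Lw\ lacks the finite model property. The greatest idempotent below $x$ is $0$, so this chain also separates $x^\omega$ from storage.

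(2) Over real chains with $\bo^\omega$, the set $\{\neg\neg p\}\cup\{q\to p^n:n\ge1\}$ entails $q\to\bo p$. No finite subset does: take the product t-norm with $p=1/2$ and $q=2^{-n}$. Hence no finitary calculus is sound and complete for this semantics with arbitrary sets of premises.
\end{example}

\section{About Archimedean chains}\label{ar}

An integral commutative residuated chain, bounded or not, is {\em Archimedean} if for all $x,y<1$ some power of $x$ is at most $y$. Hor\v{c}\'{\i}k and Montagna \cite{HM} proved that, among subdirect products of integral commutative residuated chains, the quasi-identity
$$\mathrm{(HM)}\qquad (x\to y)\to y=1\ \Longrightarrow\ (y\to x)\to x=1$$
defines a variety, and that it is strictly weaker than the Wajsberg identity. On a chain, (HM) says that $x\to y>y$ for all $x,y<1$. It holds in Archimedean chains, because $x\to y=y<1$ puts $y$ strictly below every power of $x$.

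\begin{corollary}\label{arch}
Every finite subset of an MTL-chain satisfying {\rm(HM)} partially embeds into a finite Archimedean MTL-chain. Hence the universal theory of Archimedean MTL-chains is axiomatized by {\rm(HM)} relative to MTL-chains, and it is decidable.

The same holds for integral commutative residuated chains. In particular, the variety of Hor\v{c}\'{\i}k and Montagna is generated, as a quasivariety, by its finite Archimedean chains.
\end{corollary}

\begin{proof}
Let $B$ be the finite subset. We may assume that $0,1\in B$. Let $x$ be the greatest element of $B\setminus\{1\}$. By (HM), $x$ traverses the whole chain. So $x\to0>0$, and by Lemma~\ref{trav}(a) the only barrier of $x$ is $0$. Theorem~\ref{main} gives a partial embedding $f$ into a finite chain in which $f(x)$ is nilpotent. The submonoid generated by $f(B)$ is a finite MTL-chain with the nilpotent coatom $f(x)$, so it is Archimedean, and $f$ is a partial embedding into it.

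Thus a universal sentence that fails in a chain satisfying (HM) fails in a finite Archimedean chain. This gives the axiomatization. It also gives decidability, by enumerating proofs and finite countermodels.

For a chain without the constant $0$, choose $e<1$ that is a lower bound of $B$, and pass first to $[e,1]$ with the product $yz\vee e$. This is an MTL-chain with the same residuum, so it satisfies (HM), and $B$ partially embeds into it. The last claim follows because every member of the variety is a subdirect product of chains in the variety.
\end{proof}

\section{Concluding remarks}\label{end}

The demand that classical logic be recovered singles out a greatest consistency operator on each left-continuous t-norm. For finite sets of premises, its logic over all these t-norms has a finite axiomatization and is decidable, although the logic of all recovering operators has no finite axiomatization.

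Two questions remain. Our decision procedure gives no complexity bound, since we have no estimate for the lengths of the intervals kept in Lemma~\ref{splice}. Also, the constructions are not designed to preserve additional identities, so we do not know for which axiomatic extensions of \MTL\ the postulates (Fix) and (Ind) remain complete for real chains.

\begin{thebibliography}{99}\small

\bibitem{BF} W.~J. Blok and I.~M.~A. Ferreirim. On the structure of hoops. {\em Algebra Universalis}, 43:233--257, 2000.

\bibitem{BvA} W.~J. Blok and C.~J. van Alten. The finite embeddability property for residuated lattices, pocrims and BCK-algebras. {\em Algebra Universalis}, 48:253--271, 2002.

\bibitem{Bou} F. Bou, F. Esteva, J.~M. Font, A. Gil, L. Godo, A. Torrens and V. Verd\'u. Logics preserving degrees of truth from varieties of residuated lattices. {\em Journal of Logic and Computation}, 19:1031--1069, 2009.

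\bibitem{CCM} W. Carnielli, M.~E. Coniglio and J. Marcos. Logics of formal inconsistency. In {\em Handbook of Philosophical Logic}, vol.~14, pages 1--93. Springer, 2007.

\bibitem{Cha} C.~C. Chang. A new proof of the completeness of the {\L}ukasiewicz axioms. {\em Transactions of the American Mathematical Society}, 93:74--80, 1959.

\bibitem{CMM} A. Ciabattoni, G. Metcalfe and F. Montagna. Algebraic and proof-theoretic characterizations of truth stressers for MTL and its extensions. {\em Fuzzy Sets and Systems}, 161:369--389, 2010.

\bibitem{CN} P. Cintula and C. Noguera. A general framework for mathematical fuzzy logic. In {\em Handbook of Mathematical Fuzzy Logic}, vol.~1. College Publications, 2011.

\bibitem{CEG} M.~E. Coniglio, F. Esteva and L. Godo. Logics of formal inconsistency arising from systems of fuzzy logic. {\em Logic Journal of the IGPL}, 22:880--904, 2014. arXiv:1307.3667.

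\bibitem{dC} N.~C.~A. da Costa. On the theory of inconsistent formal systems. {\em Notre Dame Journal of Formal Logic}, 15:497--510, 1974.

\bibitem{Ell} G.~A. Elliott. On totally ordered groups, and $K_0$. In {\em Ring Theory, Waterloo 1978}, Lecture Notes in Mathematics 734, pages 1--49. Springer, 1979.

\bibitem{EFFG} F. Esteva, A. Figallo-Orellano, T. Flaminio and L. Godo. Logics of formal inconsistency based on distributive involutive residuated lattices. {\em Journal of Logic and Computation}, 31, 2021.

\bibitem{EG} F. Esteva and L. Godo. Monoidal t-norm based logic: towards a logic for left-continuous t-norms. {\em Fuzzy Sets and Systems}, 124:271--288, 2001.

\bibitem{FGR} T. Flaminio, L. Godo and U. Rivieccio. Recovery operators in quasi-Nelson logic: the prelinear case. arXiv:2606.31277, 2026.

\bibitem{GJKO} N. Galatos, P. Jipsen, T. Kowalski and H. Ono. {\em Residuated Lattices: An Algebraic Glimpse at Substructural Logics}. Elsevier, 2007.

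\bibitem{HM} R. Hor\v{c}\'{\i}k and F. Montagna. Archimedean classes in integral commutative residuated chains. {\em Mathematical Logic Quarterly}, 55(3):320--336, 2009.

\bibitem{JM} S. Jenei and F. Montagna. A proof of standard completeness for Esteva and Godo's logic MTL. {\em Studia Logica}, 70:183--192, 2002.

\bibitem{Kuz} S.~L. Kuznetsov. Commutative action logic. {\em Journal of Logic and Computation}, 33, 2023.

\bibitem{Mon} F. Montagna. Storage operators and multiplicative quantifiers in many-valued logics. {\em Journal of Logic and Computation}, 14:299--322, 2004.

\bibitem{MO} F. Montagna and H. Ono. Kripke semantics, undecidability and standard completeness for Esteva and Godo's logic MTL$\forall$. {\em Studia Logica}, 71:227--245, 2002.

\bibitem{Pra} V. Pratt. Action logic and pure induction. In {\em Logics in AI (JELIA 1990)}, Lecture Notes in Computer Science 478, pages 97--120. Springer, 1991.

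\end{thebibliography}

\end{document}
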